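# FedSUV Revisited: A Counting Proof of the Regret Bound for Federated Client Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSUV selects federated clients by learning their validity with a linear model and their utility with a Gaussian process. Its main theorem bounds the hypervolume regret by $4KB_T/\epsilon^2$, where $K$ is the selection budget, $\epsilon$ is the dominance gap, and $B_T$ is polylogarithmic in the horizon. We give a short proof from one comparison of overlapping intervals and one determinant inequality that serves both models. The resulting constant is $16$ in place of $4K$, and it is optimal over general Gaussian priors. The theorem needs a qualification: as printed it is false, because its original proof relies on two premises that can fail. We prove the bound under those premises and give conditions that guarantee them.

## 1 Introduction

A federated learning server can contact only a few clients per round. It prefers clients that finish in time (*validity*) and whose data improve the model (*utility*). FedSUV, introduced in the paper we call the *source* (Anonymous), keeps a confidence rectangle for these two quantities for each client. It discards clients that are evidently dominated and always selects the client with the widest rectangle. We prefix the source's theorem and equation numbers with "S".

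The source's main result is the regret bound of Theorem S5.5, and its proof is indirect. It bounds the two models' variances by separate arguments, applies the Cauchy–Schwarz inequality, and shows that the largest width is monotone. It then derives a decay rate for that width and inverts the rate to find a time after which classification is complete.

In this paper, we count the costly rounds instead of locating the last one. Each round with incomplete classification has squared width above $\epsilon^2/4$, and the squared widths sum to at most $4B_T$. Hence there are at most $16B_T/\epsilon^2$ such rounds.

The literal statement of Theorem S5.5 cannot be proved, because FedSUV can suffer linear regret. The original proof treats the validity intervals as correct at all times and treats a fully classified pool as free of regret. We state these two premises explicitly.

Our contributions are as follows. First, we prove the bound under these premises with no Cauchy–Schwarz step, monotonicity argument, decay rate, or imported potential lemma. Appendix A contains the entire proof. Second, we replace $4K$ by $16$. This gives the printed inequality for every $K$ when $\gamma_T$ is specified only by its order, as in Theorem S5.5, and for $K\ge4$ when $\gamma_T$ is the exact information gain. Finally, we show how to secure the premises, that both can fail, and that $16$ cannot be lowered.

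## 2 Related Work

The relevant literature falls into three groups: Pareto active learning, potential inequalities, and counting arguments.

Pareto active learning supplies the intersected rectangles and the widest-rectangle rule (Zuluaga et al., 2013; 2016). Its analyses, including the extension to cone orders by Korkmaz et al. (2024), combine an information bound with the monotone decrease of the widths. The source follows this route, and we know of no other proof of its theorem. Gutowski et al. (2026) bound hypervolume regret for a different rule, which builds the selected set greedily.

Potential inequalities bound a sum of predictive variances by a log-determinant (Srinivas et al., 2010; Abbasi-Yadkori et al., 2011). Batch versions appear in Desautels et al. (2012) and Contal et al. (2013). Theorem 5.2 is this standard idea, proved once for both models. Our utility confidence bound is the union bound of Srinivas et al. (2010).

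Counting arguments are closest to our proof. Cai et al. (2021) bound the number of bad actions of single-objective Gaussian process (GP) algorithms, including maximum-variance elimination, through the information gain. Flynn & Reeb (2024) similarly count the rounds with large variance. The counting idea is therefore not ours. We apply it to the state of the candidate pool, which lets one selected client account for the regret of the whole batch.

## 3 Problem Formulation

In this section, we fix the model and restate the target inequality. The source leaves some normalizations implicit, and we use those of the results it invokes.

Clients form a set $\mathcal X\subset\mathbb R^d$ of $N$ feature vectors with $\|x\|\le1$. Validity is $v(x)=\theta\cdot x\in[0,1]$ for a fixed unknown $\theta$ with $\|\theta\|\le1$. Utility $u$ is drawn from a known GP prior whose kernel satisfies $k(x,x)\le1$. In round $t$, the server selects a set $\mathcal A_t$ of at most $K$ clients. Each returns a Bernoulli observation of mean $v(x)$ and an observation of $u(x)$ with $\mathcal N(0,\sigma^2)$ noise, using fresh independent randomness.

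Write $h=(v,u)$ and let $\preceq$ be the coordinatewise order. We write $x\prec x'$ if $v(x)<v(x')$ and $u(x)<u(x')$, and set

$$\epsilon=\min_{x\prec x'}\min\{v(x')-v(x),\ u(x')-u(x)\},$$

with $\epsilon=\infty$ if there is no such pair. Let $V(A)$ be the area of $\bigcup_{x\in A}\{y:0\preceq y\preceq h(x)\}$. The regret is

$$\mathrm{Regret}_T=\sum_{t=1}^T\big(V(\mathcal A^*)-V(\mathcal A_t)\big).$$

Here $\mathcal A^*$ maximizes $V$, either over all sets, as the Pareto front does, or over sets of at most $K$ clients. Both readings are allowed. Each summand lies in $[0,V(\mathcal A^*)]$, and $V(\mathcal A^*)\le1$ under the source's normalization $h(\mathcal X)\subseteq[0,1]^2$.

For $\delta\in(0,1)$ and a confidence multiplier $\alpha>0$, define

$$\beta_t=2\log\frac{N\pi^2t^2}{3\delta},\qquad C_T=2\log(1+T/d),\qquad C=\frac2{\log(1+\sigma^{-2})},$$

$$\gamma_T=\max_{z_1,\dots,z_T\in\mathcal X}\tfrac12\log\det\big(I+\sigma^{-2}[k(z_i,z_j)]_{i,j}\big),\qquad B_T=\alpha^2dC_T+\beta_T\gamma_TC.$$

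For the squared exponential kernel, $\gamma_T=\mathcal O((\log T)^{d+1})$ (Srinivas et al., 2010). Theorem S5.5 takes $\alpha=\alpha_0:=1+\sqrt{\log(4/\delta)/2}$ and asserts that, with probability $1-\delta$,

$$\mathrm{Regret}_T\le 4KB_T/\epsilon^2.\tag{1}$$

## 4 FedSUV: Framework and Premises

In this section, we recall the confidence regions (§4.1) and the selection procedure (§4.2). We then state the premises behind Eq. (1) (§4.3).

### 4.1 Building the Rectangles

Let $H_t=I+\sum_{s<t}\sum_{x\in\mathcal A_s}xx^\top$, and let $\theta_t$ be the corresponding ridge estimate. Let $\mu_{t-1}$ and $\sigma_{t-1}^2$ be the GP posterior mean and variance before round $t$. Define the closed rectangles

$$Q_t(x)=\big[\theta_t\cdot x\pm\alpha\|x\|_{H_t^{-1}}\big]\times\big[\mu_{t-1}(x)\pm\beta_t^{1/2}\sigma_{t-1}(x)\big],\qquad R_t(x)=\bigcap_{s\le t}Q_s(x).$$

Let $\Omega_T$ be the event that $h(x)\in Q_t(x)$ for all $x\in\mathcal X$ and $t\le T$.

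### 4.2 Running a Round

The pool starts as $\mathcal X$, and deleted clients never return. Each round has three stages.

**Eliminating.** If the pool has at least $(1-\rho)N$ members, delete those whose upper validity bound in $Q_t$ is at most the largest lower validity bound in the pool. Here $\rho\in[0,1)$ is a parameter.

**Classifying.** Go through the pool, stopping if its size equals $K$. Delete $x$ if $\max R_t(x)\preceq\min R_t(x')$ for some other member $x'$. Call the resulting pool $\mathcal X_t$.

**Selecting.** Select a client $x_t\in\mathcal X_t$ whose rectangle $R_t(x_t)$ has the longest diagonal, of length $w_t$. Add the $K-1$ other members with the highest utility bounds, or all of them if there are fewer. It will not matter whether upper or lower bounds are used.

By convention, the last remaining client is never deleted. Empty rectangles, which cannot occur on $\Omega_T$, may be handled in any way.

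### 4.3 Stating the Premises

**Definition 1.** Round $t$ is *unsettled* if $|\mathcal X_t|>K$ and $\mathcal X_t$ contains a pair $x\prec x'$. Otherwise it is *settled*. Let $S_T$ be the total regret of the settled rounds up to $T$.

The source's proof uses the following two premises.

- **(P1)** With probability at least $1-\delta/2$, we have $|\theta_t\cdot x-v(x)|\le\alpha\|x\|_{H_t^{-1}}$ for all $x\in\mathcal X$ and $t\le T$.
- **(P2)** Settled rounds incur no regret, that is, $S_T=0$.

Premise (P1) is Eq. (S17). Premise (P2) is the unstated step from Eq. (S30) to Eq. (S31), which charges nothing once classification is complete.

## 5 Theoretical Results

In this section, we bound the width in an unsettled round from below and the total squared width from above. Comparing the two gives the regret bound. The proofs are in Appendix A.

### 5.1 Classification Analysis

In an unsettled round, a dominated client has survived its test, so some rectangle must be wide.

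**Theorem 5.1.** *On $\Omega_T$, every unsettled round $t\le T$ satisfies $w_t>\epsilon/2$.*

### 5.2 Uncertainty Budget

The next bound is deterministic and does not depend on the selection rule.

**Theorem 5.2.** *For any selected sets $\mathcal A_t$ and any $x_t\in\mathcal A_t$,*

$$\sum_{t=1}^T\big(\operatorname{diam}Q_t(x_t)\big)^2\le4B_T.$$

The factor $4$ arises because each side is twice a confidence radius. Eq. (S23) omits it, and restoring it turns the source's constant $4K$ into $16K$.

### 5.3 Regret Performance

**Theorem 5.3.** *Let $K,T\ge1$ and $\delta\in(0,1)$, and let $\alpha$ satisfy (P1). Then $\mathbb P(\Omega_T)\ge1-\delta$. On $\Omega_T$, at most $16B_T/\epsilon^2$ of the first $T$ rounds are unsettled, and*

$$S_T\le\mathrm{Regret}_T\le S_T+V(\mathcal A^*)\,\frac{16B_T}{\epsilon^2}.\tag{2}$$

*In particular, on $\Omega_T$, if (P2) holds and $h(\mathcal X)\subseteq[0,1]^2$, then*

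$$\mathrm{Regret}_T\le\frac{16(\alpha^2dC_T+\beta_T\gamma_TC)}{\epsilon^2}.\tag{3}$$

For $K\ge4$, Eq. (3) implies Eq. (1). At the source's experimental value $K=20$, it is five times smaller.

The statement of Theorem S5.5 specifies $\gamma_T$ only as a quantity of order $\mathcal O((\log T)^{d+1})$. In that form, Eq. (1) follows for every $K\ge1$. Indeed, put $\gamma_T'=4\gamma_T+3\alpha^2dC_T/(\beta_TC)$, so that

$$16B_T=4(\alpha^2dC_T+\beta_T\gamma_T'C).$$

We have $\gamma_T'=4\gamma_T+\mathcal O(\log T)$ whenever $\alpha^2=\mathcal O(\beta_T)$. This holds for $\alpha_0$ and for the threshold in Eq. (4) below.

## 6 Evaluations

In this section, we examine the premises and the constant. None of these results is used to prove Theorem 5.3. Their proofs are in Appendix B.

### 6.1 Securing the Premises

**Theorem 6.1.** *(a) Premise (P1) holds whenever*

$$\alpha\ge\|\theta\|+\sqrt{\tfrac12\log(2/\delta)+\tfrac d4\log(1+KT/d)}.\tag{4}$$

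*(b) Suppose the validities are distinct and positive, and likewise the utilities. Let $P$ be the Pareto front. If $|P|\le K$ and the eliminating stage deletes no member of $P$, then (P2) holds on $\Omega_T$. If either condition fails and $\mathcal A^*=P$, the regret grows linearly.*

Part (a) makes Eq. (2) hold with probability $1-\delta$ with neither premise assumed. For the squared exponential kernel, the enlarged $\alpha$ still gives $B_T=\mathcal O((\log T)^{d+2})$. Part (b) shows that, for such instances and against the Pareto front, our conditions exclude only runs on which no sublinear bound is possible.

### 6.2 Failure of the Printed Statement

**Theorem 6.2.** *Let $\alpha=\alpha_0$.*

*(a) There is an instance on which (P1) fails for all large $T$.*

*(b) For every $K\ge3$, there are $\delta\in(0,1)$ and an instance with a centered squared exponential prior such that, for all large $T$, the following has probability greater than $\delta$: $h(\mathcal X)\subseteq[0,1]^2$, the Pareto front has two members, and Eq. (1) fails.*

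### 6.3 Sharpness of the Constant

**Theorem 6.3.** *For every $K\ge1$ and $c<16$, there are an instance and parameters $\rho,T,\delta$ for which $\alpha=\alpha_0$ satisfies (P1) and the following has probability greater than $\delta$:*

$$h(\mathcal X)\subseteq[0,1]^2,\qquad S_T=0,\qquad \mathrm{Regret}_T>cB_T/\epsilon^2.$$

Thus, with the exact information gain and both premises granted, the constant $4K$ is valid for all priors precisely when $K\ge4$. The example uses a nonzero prior mean and a rank-one kernel. We do not determine the best constant for centered squared exponential priors.

## 7 Conclusions

The regret bound for FedSUV follows from charging each unsettled round to a single budget of squared widths. This removes the convergence-rate analysis and the factor $K$, and it gives the optimal constant. The remaining term $S_T$ can be linear, because the algorithm may delete a Pareto-optimal client or face a front larger than its budget.

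## References

Yasin Abbasi-Yadkori, Dávid Pál, and Csaba Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems*, 2011.

Anonymous. FedSUV: Validity and utility-guided client selection for federated learning. Manuscript.

Xu Cai, Selwyn Gomes, and Jonathan Scarlett. Lenient regret and good-action identification in Gaussian process bandits. In *International Conference on Machine Learning*, 2021.

Emile Contal, David Buffoni, Alexandre Robicquet, and Nicolas Vayatis. Parallel Gaussian process optimization with upper confidence bound and pure exploration. *arXiv:1304.5350*, 2013.

Thomas Desautels, Andreas Krause, and Joel Burdick. Parallelizing exploration-exploitation tradeoffs with Gaussian process bandit optimization. *arXiv:1206.6402*, 2012.

Hamish Flynn and David Reeb. Tighter confidence bounds for sequential kernel regression. *arXiv:2403.12732*, 2024.

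Nicolas Gutowski, Fabien Chhel, Alexandre Letard, and Sylvain Lamprier. Top-$k$ Pareto bandits: Hypervolume regret for multi-objective slate selection. *arXiv:2607.26273*, 2026.

İlter Onat Korkmaz, Yaşar Cahit Yıldırım, Çağın Ararat, and Cem Tekin. Vector optimization with Gaussian process bandits. *arXiv:2412.02484*, 2024.

Niranjan Srinivas, Andreas Krause, Sham Kakade, and Matthias Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *International Conference on Machine Learning*, 2010.

Marcela Zuluaga, Guillaume Sergent, Andreas Krause, and Markus Püschel. Active learning for multi-objective optimization. In *International Conference on Machine Learning*, 2013.

Marcela Zuluaga, Andreas Krause, and Markus Püschel. ε-PAL: An active learning approach to the multi-objective optimization problem. *Journal of Machine Learning Research*, 17(104):1–32, 2016.

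## A Proofs of Theoretical Results

**The proof of Theorem 5.1.** Take $x\prec x'$ in $\mathcal X_t$. Since $|\mathcal X_t|>K$, classification did not stop early, so $x$ survived its test against $x'$. Hence, in some coordinate $j$, the upper end of $R_t(x)$ exceeds the lower end of $R_t(x')$. Both rectangles contain their true points and have sides at most $w_t$. Therefore $h_j(x)+w_t>h_j(x')-w_t$, which gives $2w_t>\epsilon$. $\square$

**The proof of Theorem 5.2.** Regard the selections as fixed. Let $f$ be an auxiliary centered GP whose kernel satisfies $\kappa(x,x)\le1$. Observe $f$ at every selection, with independent $\mathcal N(0,\lambda)$ noise. Let $Y_t$ be the observation at $x_t$ in round $t$, and let $q_t\in[0,1]$ be the variance of $f(x_t)$ given all observations from earlier rounds.

Conditioning on fewer observations cannot decrease a Gaussian variance, so $\lambda+q_t\le\operatorname{Var}(Y_t\mid Y_1,\dots,Y_{t-1})$. By Gram–Schmidt, the right-hand sides multiply to $\det\operatorname{Cov}(Y_1,\dots,Y_T)=\det(\lambda I+G)$, where $G=[\kappa(x_s,x_t)]_{s,t\le T}$. With Bernoulli's inequality, this gives

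$$(1+1/\lambda)^{\sum_tq_t}\le\prod_t(1+q_t/\lambda)\le\det(I+G/\lambda).\tag{5}$$

We apply Eq. (5) twice.

- For $\kappa=k$ and $\lambda=\sigma^2$, we have $q_t=\sigma_{t-1}^2(x_t)$. The determinant is at most $e^{2\gamma_T}$ by definition, so $\sum_tq_t\le C\gamma_T$.
- For $\kappa(x,x')=x\cdot x'$ and $\lambda=1$, we have $f(x)=g\cdot x$ with $g\sim\mathcal N(0,I)$. The posterior covariance of $g$ is $H_t^{-1}$, so $q_t=\|x_t\|_{H_t^{-1}}^2$. Since $G$ has rank at most $d$ and trace at most $T$, the AM–GM inequality bounds the determinant by $(1+T/d)^d$. As $1/\log2<2$, we get $\sum_tq_t\le dC_T$.

Finally, $(\operatorname{diam}Q_t(x_t))^2=4\alpha^2\|x_t\|_{H_t^{-1}}^2+4\beta_t\sigma_{t-1}^2(x_t)$ and $\beta_t\le\beta_T$. Summing proves the claim. $\square$

**The proof of Theorem 5.3.** Given the history before round $t$, the value $u(x)$ has law $\mathcal N(\mu_{t-1}(x),\sigma_{t-1}^2(x))$. It therefore lies outside its interval with probability at most $e^{-\beta_t/2}$. Since $\sum_{t\ge1}Ne^{-\beta_t/2}=\delta/2$, a union bound with (P1) gives $\mathbb P(\Omega_T)\ge1-\delta$.

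On $\Omega_T$, let $n$ be the number of unsettled rounds. Theorems 5.1 and 5.2, with $R_t(x_t)\subseteq Q_t(x_t)$, give

$$n\,\frac{\epsilon^2}4\le\sum_{t=1}^Tw_t^2\le4B_T.$$

(If $\epsilon=\infty$, then $n=0$.) Each of these $n$ rounds costs between $0$ and $V(\mathcal A^*)$, and the other rounds cost $S_T$ in total. This proves Eq. (2), and Eq. (3) follows. $\square$

## B Proofs for the Evaluations

**The proof of Theorem 6.1.** (a) We use Theorem 2 of Abbasi-Yadkori et al. (2011), which states the following. Suppose predictable vectors $z_i$ produce responses $\theta\cdot z_i$ plus conditionally $R$-sub-Gaussian noise. Let $M_n=I+\sum_{i\le n}z_iz_i^\top$, and let $\hat\theta_n$ be the ridge estimate. Then, with probability at least $1-\delta'$, for all $n$,

$$\|\hat\theta_n-\theta\|_{M_n}\le\|\theta\|+R\sqrt{2\log(1/\delta')+\log\det M_n}.$$

List our observations round by round, and take $R=1/2$ and $\delta'=\delta/2$. For $t\le T$, AM–GM gives $\det H_t\le(1+KT/d)^d$, so Eq. (4) yields $\|\theta_t-\theta\|_{H_t}\le\alpha$. Then (P1) follows from $|(\theta_t-\theta)\cdot x|\le\|\theta_t-\theta\|_{H_t}\|x\|_{H_t^{-1}}$.

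(b) On $\Omega_T$, classification deletes $x$ only if $h(x)\preceq h(x')$ for some $x'\ne x$. Under the two conditions, therefore, $P\subseteq\mathcal X_t$ throughout. Every client outside $P$ is strictly dominated by a member of $P$, so a settled pool either has at most $K$ members or equals $P$. In both cases it is selected in full, and the round has no regret.

Conversely, each $x\in P$ covers a small box with upper corner $h(x)$ that no other client covers. A round omitting a member of $P$ costs at least the smallest of these positive areas. Every round does so if $|P|>K$, as does every round after a member of $P$ is deleted. $\square$

**The proof of Theorem 6.2.** (a) Take $N=K=d=1$, $x=1$, and $\theta=1/2$. If the first $n$ observations contain $W_n$ successes, the next interval is correct exactly when

$$|W_n-(n+1)/2|\le\alpha_0\sqrt{n+1}.$$

By the law of the iterated logarithm, this almost surely fails for some $n$. The probability in (P1) therefore tends to $0$ as $T\to\infty$.

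(b) Take $d=1$, $\theta=1/2$, and $\mathcal X=\{1/K,2/K,\dots,1\}$. The kernel matrix is nonsingular, so the event

$$F=\{0<u(2/K)<\dots<u(1)<u(1/K)<1\}$$

has positive probability. Fix $\delta<\mathbb P(F)$. On $F$, the front is $\{1/K,1\}$ and $0<\epsilon<\infty$.

While the pool is full, elimination is active, classification stops immediately, and every client is selected. The validity interval of $x$ is $x[\theta_t-r_t,\theta_t+r_t]$, where $r_t=\alpha_0H_t^{-1/2}$. If the pool stayed full forever, then almost surely $\theta_t\to1/2$ and $r_t\to0$, which would trigger elimination. A first deletion therefore occurs almost surely. It includes client $1/K$, whose upper bound is the smallest.

On $F$, every later round costs at least $(u(1/K)-u(1))/(2K)>0$. Kernel matrices on $\mathcal X$ have rank at most $K$, so AM–GM gives $\gamma_T=\mathcal O(\log T)$ and $B_T=\mathcal O(\log^2T)$. Hence the probability that $F$ occurs and Eq. (1) fails tends to $\mathbb P(F)>\delta$. $\square$

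**The proof of Theorem 6.3.** Fix $\eta\in(0,1/13)$ with $16(1-13\eta)(1-\eta)^2>c$. For a large integer $L$, set

$$\delta=e^{-L},\quad T=L^2,\quad d=1,\quad\theta=1-\eta,\quad\rho=0,\quad\tau=\eta/\sqrt{\beta_1}.$$

With $Z$ standard normal, use the following $K+3$ clients.

| Client | Feature | Utility |
|---|---|---|
| $o$ | $0$ | $1$ |
| $a_1,\dots,a_K$ | distinct points of $(0,\eta]$ | $1-4\eta+\eta^2-\tau Z$ |
| $b$ | $6\eta$ | $1-2\eta+\tau Z$ |
| $y$ | $1$ | $1-6\eta$ |

*Parameters.* As $L\to\infty$, we have $\beta_1\sim\beta_T\sim2L$ and $\alpha_0^2=\mathcal O(L)$. The right side of Eq. (4) equals $\alpha_0-\eta+o(1)$, so (P1) holds for large $L$.

For fixed $L$, let $\sigma\to\infty$. The bound $\log\det(I+M)\le\operatorname{tr}M$ gives

$$C\gamma_T\le\frac{T\tau^2}{\sigma^2\log(1+\sigma^{-2})}\longrightarrow T\tau^2.$$

After $n\le KT$ observations of $b$ and the $a_i$, with noises $\xi_i$, the posterior of $Z$ has variance $\sigma^2/(\sigma^2+n\tau^2)$ and mean $\tau\sum_{i\le n}(\tau Z\pm\xi_i)/(\sigma^2+n\tau^2)$. These tend to $1$ and, in probability, to $0$, uniformly in $n$. Also $\beta_t>\beta_1$ for $t\ge2$. We can therefore choose $\sigma=\sigma(L)$ so large that both of the following hold:

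- $B_T\le(1+o(1))\eta^2T$ as $L\to\infty$.
- With probability at least $1-\delta$, the intersected utility intervals keep their initial values through round $T$.

These initial intervals are $[1-5\eta+\eta^2,\,1-3\eta+\eta^2]$ for each $a_i$ and $[1-3\eta,\,1-\eta]$ for $b$.

*The event.* The condition $(1-\eta)\sqrt{\beta_1}\le Z\le\sqrt{\beta_1}$ has probability $\exp(-(1-\eta)^2L+o(L))$, which exceeds $3\delta$ for large $L$. So, with probability greater than $\delta$, it holds together with $\Omega_T$ and the unchanged utility intervals. On this event, all values lie in $[0,1]$. The only strict pairs are $a_i\prec b$, with validity margin at least $5\eta(1-\eta)$ and utility margin at least $4\eta-3\eta^2$. Thus $\epsilon\ge4\eta(1-\eta)$.

*The run.* In round $1$, the validity interval of $x$ is $[-\alpha_0x,\alpha_0x]$. Elimination deletes only $o$ and is inactive afterwards. On $\Omega_T$, classification could delete only some $a_i$, against $b$ or another $a_j$, and the overlapping utility intervals prevent both. Every round is therefore unsettled, so $S_T=0$.

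Client $y$ has the lowest utility bounds, so it can be selected only as $x_t$. This requires $2\alpha_0H_t^{-1/2}\ge2\eta$. Each selection of $y$ adds $1$ to $H_t$, so there are at most $\alpha_0^2/\eta^2=o(T)$ of them. In every other round, $V(\mathcal A_t)\le6\eta$ while $V(\mathcal A^*)\ge V(\{y\})\ge1-7\eta$. Consequently, for large $L$,

$$\frac{\epsilon^2\,\mathrm{Regret}_T}{B_T}\ge16(1-13\eta)(1-\eta)^2(1-o(1))>c.\qquad\square$$
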